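# Sharpening the product rule for edge-specific bounds is NEXP-hard

Claude

*Autonomous unpublished manuscript*

## SUMMARY

VanderWeele & Tan bound a causal ratio of survivor probabilities by multiplying the bounds on the edges that leave the treatment. We show that, in the worst case, no efficient rule improves on this product by any fixed amount. Consider graphs that meet their sign condition, in which the treatment has one outgoing edge, bounded by $(1,\Lambda)$, and every other edge is bounded by $(1,2)$ or $(1/2,1)$. For fixed rational $\Lambda>1$ and small $\delta>0$, it is NEXP-complete to decide whether the best valid bound is at least $\Lambda-\delta$ or at most $1+\delta$. Hence, for some $c>0$, every sound and efficiently checkable system of rules needs derivations longer than $2^{N^c}$ to obtain a bound below $\Lambda-\delta$ on infinitely many $N$-node graphs of the second kind. No unproved complexity assumption is used. The same limit applies to their bound on confounding bias. Membership in NEXP follows from a discretization theorem, which holds for arbitrary signs provided that the edges into the outcome have finite, nonzero bounds.

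*Some key words:* Bayesian network; Causal inference; Computational complexity; Sensitivity analysis; Sharp bound; Signed edge.

## 1. INTRODUCTION

Extending the signed edges of Wellman (1990) and VanderWeele & Robins (2010), VanderWeele & Tan (2012) attached to each edge of a causal graph an interval for a ratio of survivor probabilities. Under a condition on the signs of paths, they showed that the product of the bounds on the edges leaving a treatment bounds its total effect. This product rule discards the numbers on all other edges. A treatment that can at most double the survivor probabilities of its only child receives the bound 2, however weakly that child is connected to the outcome. One would like a better rule that uses the whole graph.

In this paper we prove a limit on all such rules. For any polynomial-time method that returns valid bounds, there are graphs on which the product rule gives 2, the best valid bound is at most 1.001, and the method returns at least 1.999. These graphs satisfy the hypotheses of VanderWeele & Tan, and each edge can at most double or halve a survivor probability. The construction uses a feature of their own Example 1, a positive path containing two negative edges. We also show that exponentially many levels per variable suffice to approach the best bound on such graphs, which determines the complexity of the problem.

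## 2. BOUNDED EDGES AND SHARP BOUNDS

Let $\mathcal G$ be a causal directed acyclic graph (Pearl, 1995) with treatment $A$ and outcome $Y$. Each edge $u\to v$ carries a pair $(\Lambda^-_{uv},\Lambda^+_{uv})$ with $0\le\Lambda^-_{uv}\le1\le\Lambda^+_{uv}\le\infty$.

A model gives each node $v$ a Borel set of real values, its range. For every configuration $x$ in the product of the ranges of the parents of $v$, it gives a distribution on the range of $v$ with survivor function $S_v(t\mid x)$, measurable in $x$. The following restates Definition 3 of VanderWeele & Tan (2012).

DEFINITION 1. *A model is compatible with $\mathcal G$ if, for every edge $u\to v$ and every $t$,*
$$\Lambda^-_{uv}S_v(t\mid x)\le S_v(t\mid x')\le\Lambda^+_{uv}S_v(t\mid x)$$
*whenever $x'$ is obtained from $x$ by increasing $x_u$. The second inequality is void if $\Lambda^+_{uv}=\infty$.*

An edge is positive if $\Lambda^-_{uv}=1$ and negative if $\Lambda^+_{uv}=1$. A path of signed edges is positive if it has an even number of negative edges. Some models below contain deterministic nodes. This is inessential: with finite ranges, mixing each conditional distribution with a little of the uniform distribution preserves compatibility and makes all probabilities positive.

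DEFINITION 2. *The sharp bound $B(\mathcal G)$ is the least $B$ such that*
$$\mathrm{pr}(Y_{a_1}>y)\le B\,\mathrm{pr}(Y_{a_0}>y)$$
*for all compatible models, all $a_1>a_0$ and all $y$. Here $Y_a$ is the outcome when $A$ is set to $a$.*

Edges into $A$ and out of $Y$ do not affect $B(\mathcal G)$. We therefore delete them when studying it, so that $\mathrm{pr}(Y_a>y)=\mathrm{pr}(Y>y\mid A=a)$. For binary $A$ and $Y$, the risk ratio of a model is $\mathrm{pr}(Y=1\mid A=1)/\mathrm{pr}(Y=1\mid A=0)$.

For $\Lambda>1$, let $\mathcal C_\Lambda$ be the class of graphs with the following properties.

(a) Every node lies on a directed path from $A$ to $Y$, and all such paths are positive.

(b) The treatment has exactly one outgoing edge, bounded by $(1,\Lambda)$.

(c) Every other edge is bounded by $(1,2)$ or $(1/2,1)$.

On $\mathcal C_\Lambda$, Theorem 1 of VanderWeele & Tan (2012) states that
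$$\mathrm{pr}(Y_{a_0}>y)\le\mathrm{pr}(Y_{a_1}>y)\le\Lambda\,\mathrm{pr}(Y_{a_0}>y)\qquad(a_1>a_0).\tag{1}$$
Thus $1\le B(\mathcal G)\le\Lambda$.

The class NEXP consists of the decision problems solvable by a nondeterministic machine in time exponential in a polynomial of the input length. It is known to be strictly larger than NP. Hardness refers to polynomial-time many-one reductions, and rational numbers are written in binary.

## 3. LIMITS ON THE PROPAGATION OF BOUNDS

We begin with the difference between positive and negative edges.

*Example 1.* On the path $A\to V\to Y$ with both edges bounded by $(1,2)$, the sharp bound is $4/3$, the bounding factor of Ding & VanderWeele (2016). It is attained when $V=1$ under treatment, $V$ is a fair coin under control, and $\mathrm{pr}(Y=1\mid V)=(1+V)/2$. With both edges bounded by $(1/2,1)$, the sharp bound is $3/2$. It is attained when $V=1$ under control, $V$ is a fair coin under treatment, and $\mathrm{pr}(Y=1\mid V)=1-V/2$. The two upper bounds follow from (A4) and (A3), respectively, in the Appendix.

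In the first of these models the mediator varies only under control, and in the second only under treatment. A graph with both kinds of path can force exponentially many treated configurations to be compared with exponentially many control configurations. We use this to encode a combinatorial problem.

DEFINITION 3. *A dependency system consists of a formula in conjunctive normal form, with nonempty clauses, in binary variables $z_1,\ldots,z_n$, together with pairs $(I_k,i_k)$ $(k=1,\ldots,d)$, where $d\le n$. The $I_k$ are subsets of $\{1,\ldots,n\}$ of a common size, and $i_k$ is an index outside $I_k$. Two assignments conflict at $k$ if they agree on $I_k$ and differ at $i_k$. The value $\omega$ of the system is the largest size of a set of satisfying assignments containing no conflict.*

The next proposition says that $\omega$ can be read off from a sharp bound. All proofs are in the Appendix.

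PROPOSITION 1. *From a dependency system one can construct, in polynomial time, a bounded graph $\mathcal K$ and a power of two $Z\ge1$ such that*
$$\left|B(\mathcal K)/Z-\omega\right|<1/2.$$
*Every directed path from treatment to outcome in $\mathcal K$ is positive and has at most four edges. If $\omega\ge1$, some compatible model with at most three levels per variable has risk ratio greater than $Z(\omega-1/2)$.*

Informally, each satisfying assignment can contribute about $Z$ to the ratio. For each $k$ the graph has a node $V_k$ which, being real-valued, must rank the assignments. Whichever of two conflicting assignments is ranked lower loses almost all of its contribution. The assignments that keep their contributions are therefore free of conflicts, however many levels the variables have.

THEOREM 1. *Fix rational numbers $\Lambda>1$ and $0<\delta<\min\{1,(\Lambda-1)/2\}$. It is NEXP-hard to distinguish graphs $\mathcal G\in\mathcal C_\Lambda$ with*
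$$B(\mathcal G)\ge\Lambda-\delta$$
*from those with*
$$B(\mathcal G)\le1+\delta.$$
*Every graph of the first kind produced by the reduction has a compatible model with at most three levels per variable and risk ratio at least $\Lambda-\delta$.*

By (1), the two cases lie at opposite ends of the possible range. In one the product rule is almost exact. In the other the edge bounds imply that the treatment has almost no effect.

Theorem 1 also restricts arguments tailored to a particular graph. Call a *calculus* any polynomial-time algorithm that reads a graph and a finite string, the derivation, and either rejects or outputs a rational number $\beta$. The calculus is *sound* if $B(\mathcal G)\le\beta$ whenever it outputs $\beta$. No limit is placed on the effort spent finding the derivation.

COROLLARY 1. *For $\Lambda$ and $\delta$ as in Theorem 1, there is a constant $c>0$ with the following property. For every sound calculus, there are infinitely many $\mathcal G\in\mathcal C_\Lambda$ with $B(\mathcal G)\le1+\delta$ on which no derivation of length at most $2^{N^c}$ yields a bound below $\Lambda-\delta$. Here $N$ is the number of nodes. The same holds for deterministic algorithms that return valid bounds, with running time in place of length.*

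Definition 2 ranges over arbitrary real-valued variables, so it is not evident that the sharp bound can be approximated by any algorithm. The next result supplies a matching upper bound and needs no assumption on signs. Put
$$H=\prod_{u\to Y}\max(\Lambda^+_{uY},1/\Lambda^-_{uY}).$$
Let $\gamma$ be the least value of $(\kappa-1)/(\kappa+1)$ among those numbers $\kappa=\Lambda^+_{uv}$ or $\kappa=1/\Lambda^-_{uv}$ that lie in $(1,\infty)$, with $\gamma=1$ if there are none.

THEOREM 2. *Let $\mathcal G$ have $N$ nodes and $H<\infty$. For $0<\alpha<1$, put $K_1=\lceil4H^2N/\alpha\rceil$ and $K_2=\lceil K_1/\gamma\rceil$. If $B(\mathcal G)>\beta\ge1$, there is a compatible model with binary $A$ and $Y$ and risk ratio greater than $\beta-\alpha$, in which every variable has at most $2K_2^N$ levels and every conditional probability given the parents is a multiple of $1/(K_1K_2)$.*

*Consequently, for graphs with $H<\infty$ and rational or infinite edge bounds, and for rational $\alpha$ and $\beta$, distinguishing $B(\mathcal G)>\beta$ from $B(\mathcal G)\le\beta-\alpha$ is in NEXP. In particular, the problem in Theorem 1 is NEXP-complete.*

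Several authors have established limits on related calculations. Kwisthout & Tel (2006) proved NP-hardness of inference with interval-valued influences in qualitative networks. De Campos & Cozman (2005) gave an $\mathrm{NP}^{\mathrm{PP}}$-completeness result for networks that mix signs with numerical probabilities. Hardness for these classes excludes polynomial-time algorithms only under unproved assumptions. Bläser et al. (2025) showed that satisfiability of interventional formulae with a summation operator is NEXP-hard when the graph is prescribed. Their input can constrain probabilities directly, whereas ours contains only signs and ratio bounds on single edges. Boushehrian et al. (2026) showed that sharp instrumental variable bounds require a number of linear terms exponential in the number of outcome levels. That result concerns exact bounds of a given form, while Corollary 1 covers every calculus and every fixed improvement.

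On the positive side, Ding & VanderWeele (2016) and Sjölander (2024) obtained explicit bounds, and studied their sharpness, when the unmeasured variables are treated as a single node. Theorem 1 rules out an efficiently computable sharp extension to all bounded graphs. Our passage from proof systems to conflict-free sets is that of Feige et al. (1996). The new step is Proposition 1.

## 4. LIMITS ON BOUNDS FOR UNMEASURED CONFOUNDING

Take $\mathcal G\in\mathcal C_\Lambda$ and regard its root as an unmeasured variable $U$. Add a binary treatment $A$ whose only edge is $U\to A$, bounded by $(1,\infty)$. Treatment then has no effect, and any association with $Y$ is due to confounding. When $Y$ is nonnegative and $U$ has a least value, Theorems 1 and 2 and Proposition 2 of VanderWeele & Tan (2012) give $E(Y\mid A=1)\le\Lambda E(Y_1)$.

COROLLARY 2. *The least constant $b$ such that $E(Y\mid A=1)\le bE(Y_1)$ in all compatible models with nonnegative integrable $Y$ and $\mathrm{pr}(A=1)>0$ is $B(\mathcal G)$. This remains true if $U$ is required to be binary. Theorem 1 and Corollary 1 therefore apply to $b$.*

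Thus, even with a single binary common cause, it is NEXP-hard to tell whether the edge bounds allow confounding to nearly double a risk or allow it to inflate the risk by at most 0.1%.

## 5. FURTHER DISCUSSION

These are worst-case statements. Example 1 shows that the product rule can be improved on particular graphs, and an efficient improvement by a fixed amount may well be guaranteed on smaller classes than $\mathcal C_\Lambda$.

Our construction indicates three restrictions that might help. Its nodes have unboundedly many parents, its outcome is exponentially rare in the models we exhibit, and it uses negative edges. We prove no lower bound when the number of parents is bounded, when the baseline risk is bounded away from zero, or when every edge is positive. We have not tried to optimize the exponent $c$.

## APPENDIX

We use the usual quantile representation. For a compatible model and $0<e<1$, let
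$$q_v(x,e)=\inf\{t:S_v(t\mid x)\le e\}.$$
Then $q_v(x,e)>t$ if and only if $e<S_v(t\mid x)$. Given a value of the treatment and a vector $\epsilon$ of errors, a *run* generates the other nodes recursively by $x_v=q_v(x_{\mathrm{pa}(v)},\epsilon_v)$. Independent uniform errors reproduce the model. Errors uniform on a box within the unit cube have an absolutely continuous law, so their runs also stay within the ranges almost surely.

LEMMA A1. *In a compatible model the following hold.*

(i) *If $S_v(\cdot\mid x')\ge\theta S_v(\cdot\mid x)$ with $0<\theta\le1$, then $q_v(x',\theta e)\ge q_v(x,e)$.*

(ii) *If all edges into $v$ are positive with finite bounds, then*
$$S_v(\cdot\mid x)\le S_v(\cdot\mid x')\prod_{u:\,x_u>x'_u}\Lambda^+_{uv}.$$

(iii) *Suppose that all edges into $v$ are signed, that $x'_u\ge x_u$ on the positive edges, and that $x'_u\le x_u$ on the negative edges. Then $q_v(x',e)\ge q_v(x,e)$.*

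*Proof.* If $t<q_v(x,e)$, then $\theta e<\theta S_v(t\mid x)\le S_v(t\mid x')$, so $t<q_v(x',\theta e)$. This proves (i). For (ii) and (iii), change one coordinate at a time and apply Definition 1. For (iii), then use (i) with $\theta=1$. □

The next lemma is due to Feige & Lovász (1992), building on Babai et al. (1991).

LEMMA A2. *For every language in NEXP and every $\sigma>0$, there is a polynomial-time verifier of the following kind. On input $w$ it uses $r$ random bits to form two questions of a common length, receives an answer of fixed length to each, and accepts or rejects. The number $r$ and all lengths are polynomially bounded in $|w|$. A strategy is a pair of functions, each mapping one question to its answer. If $w$ is in the language, some strategy is always accepted. Otherwise every strategy is accepted with probability at most $\sigma$.*

### Proof of Proposition 1

*The graph.* Add to the formula the $n$ clauses "$z_j=0$ or $z_j=1$". Put
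$$J_k=I_k\cup\{i_k\},\qquad m=|J_k|,\qquad p=2^{-2n-3},\qquad\lambda=p^{-n-1}.$$
Call the treatment $M$. Besides $M$ and $Y$, the nodes are:

- $L_{jb}$, for $1\le j\le n$ and $b\in\{0,1\}$;
- one node $C$ for each clause;
- $V_k$, for $1\le k\le d$;
- $Q_{kjb}$, $W_{kjb}$ and $W'_{kjb}$, for $1\le k\le d$ and $(j,b)\in J_k\times\{0,1\}$.

The edges are as follows.

| Edge | Bound |
|---|---|
| $M\to L_{jb}$ | $(1-p,1)$ |
| $L_{jb}\to C$, if the clause contains "$z_j=b$" | $(0,1)$ |
| $C\to Y$ | $(1,\lambda)$ |
| $M\to Q_{kjb}$ | $(1,\lambda^4)$ |
| $Q_{kjb}\to W_{kjb}$ and $Q_{kjb}\to W'_{kjb}$ | $(1,\infty)$ |
| $L_{jb}\to W_{kjb}$ | $(0,1)$ |
| $L_{jb}\to W'_{kjb}$ for $j\in I_k$, and $L_{j,1-b}\to W'_{kjb}$ for $j=i_k$ | $(0,1)$ |
| $W_{kjb}\to V_k$ and $W'_{kjb}\to Y$ | $(1,\lambda^3)$ |
| $V_k\to Y$ | $(1,\lambda^{4m+1})$ |

The assertions about paths are visible from the table. As in §3, $H$ is the product of the upper bounds on the edges into $Y$. Put $Z=Hp^n$. This is a power of two, and $Z\ge1$ because $H\ge\lambda$.

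For an assignment $z$, let $\rho(z)=\{(j,z_j):1\le j\le n\}$, and put
$$O_k(z)=\{(j,1-z_j):j\in J_k\},\qquad O'_k(z)=\{(j,1-z_j):j\in I_k\}\cup\{(i_k,z_{i_k})\}.$$
These sets index the nodes $W_{kjb}$ and $W'_{kjb}$, respectively, whose $L$-parent has its index outside $\rho(z)$. Each has $m$ elements. Moreover, $O'_k(z)=O_k(z')$ if and only if $z$ and $z'$ conflict at $k$.

*The lower bound.* There is nothing to prove if $\omega=0$. Otherwise let $T$ be a conflict-free set of $\omega$ satisfying assignments. Give the nodes $W$ and $W'$ the range $\{0,1,2\}$ and all other nodes the range $\{0,1\}$.

If $M=0$, every $L$ equals 1. If $M=1$, each $L$ equals 0 with probability $p$. A clause node equals 1 exactly when one of its parents equals 0. Each $W$ or $W'$ equals $Q+1-L$, where $Q$ and $L$ are its parents.

For $z\in T$, define a reference configuration $x^z$ as follows. The node $M$, all $Q$ and all $V_k$ equal 1, and $L_{jb}=0$ exactly when $(j,b)\in\rho(z)$. The deterministic nodes take the resulting values. Thus every clause node equals 1, while $W_{kjb}$ equals 1 on $O_k(z)$ and 2 elsewhere, and similarly for $W'_{kjb}$ and $O'_k(z)$. When $v$ is a node $Q$, a node $V_k$ or $Y$, put
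$$\mathrm{pr}(v=1\mid x)=\max_{z\in T}\prod_{u\in\mathrm{pa}(v):\,x_u<x^z_u}\frac1{\Lambda^+_{uv}}.\tag{A1}$$
This is a multiplicative form of the extension formula of McShane (1934). Increasing $x_u$ multiplies each product, and hence their maximum, by a factor in $[1,\Lambda^+_{uv}]$. The model is therefore compatible.

Given $M=1$, each reference configuration has probability $p^n(1-p)^n$ and forces $Y=1$. Hence
$$\mathrm{pr}(Y=1\mid M=1)\ge\omega p^n(1-p)^n.$$

Given $M=0$, every clause node equals 0, and $W_{kjb}=W'_{kjb}=Q_{kjb}$. Let $D_k=\{(j,b):Q_{kjb}=1\}$. Then $\mathrm{pr}(D_k=D)\le\lambda^{-4|D|}$ and
$$\mathrm{pr}(V_k=1\mid D_k)=\max_{z'\in T}\lambda^{3|D_k\cap O_k(z')|-6m}.$$
The probability that $Y=1$, given its parents, is at most $H^{-1}\prod_kX_k$, where
$$X_k=\max_{z\in T}\lambda^{3|D_k\cap O'_k(z)|+(4m+1)V_k}.$$
The $X_k$ are independent. Separating the cases $V_k=0$ and $V_k=1$ gives
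$$E(X_k)\le\sum_D\lambda^{-|D|}+\sum_D\max_{z,z'\in T}\lambda^{-4|D|+3|D\cap O'_k(z)|+3|D\cap O_k(z')|-2m+1}.$$
In the last exponent, an element of $D$ contributes 2 if it lies in both $O'_k(z)$ and $O_k(z')$, and a negative amount otherwise. Since $T$ has no conflict, these sets have at most $m-1$ common elements. The exponent is therefore at most $-1$. There are $4^m$ sets $D$, so $E(X_k)\le1+2\cdot4^m/\lambda$.

The risk ratio is thus at least
$$Z\omega(1-p)^n(1+2\cdot4^m/\lambda)^{-d}\ge Z\omega(1-np-2d\,4^m/\lambda).$$
We have $\omega,n,d\le2^n$, $m\le n$ and $\lambda\ge p^{-2}$. The right-hand side is therefore at least $Z(\omega-1/8-1/32)$.

*The upper bound.* Take any compatible model, values $\mu_1>\mu_0$ of $M$, and a threshold $y$. Write $P_i=\mathrm{pr}(Y>y\mid M=\mu_i)$. From one vector $\epsilon$ of independent uniform errors, form the following runs.

- Run 0 has $M=\mu_0$ and errors $\epsilon$.
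- For $\rho\subseteq\{1,\ldots,n\}\times\{0,1\}$, run $\rho$ has $M=\mu_1$. The error $e$ of $L_{jb}$ is replaced by $1-p+pe$ if $(j,b)\in\rho$, and by $(1-p)e$ otherwise.
- For each $k$ and each satisfying assignment $z$, run $(k,z)$ has $M=\mu_0$. The errors of the $m$ nodes $Q_{kjb}$ with $(j,b)\in O'_k(z)$ are multiplied by $\lambda^{-4}$, and the error of $V_k$ is multiplied by $\lambda^{-3m}$.

All other errors are unchanged. Let $F^0$, $F^\rho$ and $F^{k,z}$ denote $S_Y(y\mid\cdot)$ evaluated at the parents of $Y$ in these runs. Then
$$E(F^0)=P_0,\qquad E(F^{k,z})\le\lambda^{7m}P_0,\qquad P_1=\sum_\rho p^{|\rho|}(1-p)^{2n-|\rho|}E(F^\rho).\tag{A2}$$
The inequality holds because the errors of run $(k,z)$ are uniform on a box of volume $\lambda^{-7m}$.

By Lemma A1(ii), $F^\rho\le HF^0$ for every $\rho$. By Lemma A1(i), if $(j,b)\notin\rho$, then $L_{jb}$ is at least as large in run $\rho$ as in any of the runs with $M=\mu_0$. We divide the sum in (A2) into three parts.

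First, suppose that $\rho$ contains no literal of some clause $C$. By Lemma A1(iii), $C$ is no larger in run $\rho$ than in run 0. Lemma A1(ii) then gives $F^\rho\le HF^0/\lambda$. These sets contribute at most $HP_0/\lambda=pZP_0$ in total.

Second, the sets with $|\rho|>n$ contribute at most $4^np^{n+1}HP_0=ZP_0/8$.

Because of the added clauses, every remaining set is $\rho(z)$ for a satisfying assignment $z$. Given $\epsilon$, call $z$ *outranked at $k$* if some satisfying assignment $z'$ conflicts with it at $k$, and $V_k$ is at least as large in run $\rho(z')$ as in run $\rho(z)$. At least one member of each conflicting pair is outranked. Hence at most $\omega$ satisfying assignments are outranked at no $k$.

Suppose that $z'$ outranks $z$ at $k$, and let $(j,b)\in O'_k(z)=O_k(z')$. By Lemma A1(i), $Q_{kjb}$ is at least as large in run $(k,z)$ as in the runs with $M=\mu_1$. Lemma A1(iii) then gives two comparisons:

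- $W_{kjb}$ is at least as large in run $(k,z)$ as in run $\rho(z')$;
- $W'_{kjb}$ is at least as large in run $(k,z)$ as in run $\rho(z)$.

By the first comparison, at most $m$ parents of $V_k$ are larger in run $\rho(z')$ than in run $(k,z)$. Apply Lemma A1(ii), and then Lemma A1(i) with $\theta=\lambda^{-3m}$. It follows that $V_k$ is at least as large in run $(k,z)$ as in run $\rho(z')$, and hence as in run $\rho(z)$. Together with the second comparison and Lemma A1(ii), this gives
$$F^{\rho(z)}\le H\lambda^{-3m}\lambda^{-(4m+1)}F^{k,z}.$$
Summing over satisfying assignments, we obtain, almost surely,
$$\sum_zF^{\rho(z)}\le\omega HF^0+H\lambda^{-7m-1}\sum_{k,z}F^{k,z}.$$
By (A2), the third part contributes at most $ZP_0(\omega+2^nd/\lambda)$. Both $p$ and $2^nd/\lambda$ are at most $1/8$. Thus $P_1\le ZP_0(\omega+3/8)$. □

### Proof of Theorem 1

*The dependency system.* Take any language in NEXP and apply Lemma A2 with $\sigma=\delta^2/(16\Lambda^2)$. By adding unused random bits, arrange that $\sigma2^r\ge1$.

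For an input $w$, write the verifier as a circuit and encode its gates and its acceptance by clauses. The variables are the random bits, the bits of the questions and answers, and the gate values. Satisfying assignments correspond one-to-one to accepted triples consisting of a random string and two answers. For each answer bit $i_k$, let $I_k$ index the corresponding question.

A conflict-free set has at most one member for each random string, and its answers extend to a strategy accepted on all those strings. Conversely, the accepted triples of a strategy form a conflict-free set. Thus $\omega=2^r$ if $w$ is in the language, and $\omega\le\sigma2^r$ otherwise.

*Moving the gap to the ends of $[1,\Lambda]$.* Construct $\mathcal K$ and $Z$ by Proposition 1. Put $\beta_0=2\sigma2^rZ$, and choose a power $\eta$ of $1/2$ such that $\delta/(2\beta_0)<\eta\le\delta/\beta_0$. Form $\mathcal G_1$ by attaching to $\mathcal K$ the path
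$$A\to A_1\to A_2\to M,$$
whose edges have bounds $(1,\Lambda)$, $(1-\eta,1)$ and $(0,1)$, in that order. Every directed path from $A$ to $Y$ is positive.

Suppose that $w$ is not in the language, so that $B(\mathcal K)\le\beta_0$. In any compatible model, $\mathrm{pr}(Y>y\mid M=\mu)$ is nondecreasing in $\mu$, by repeated use of Lemma A1(iii). Its supremum is at most $\beta_0$ times its infimum. Hence $g(x)=\mathrm{pr}(Y>y\mid A_2=x)$ is nonincreasing, and $\sup g\le\beta_0\inf g$. For $s'\ge s$, split the error of $A_2$ at $1-\eta$ and apply Lemma A1(i). This gives
$$E\{g(A_2)\mid A_1=s'\}\le(1-\eta)E\{g(A_2)\mid A_1=s\}+\eta\sup g.\tag{A3}$$
The right-hand side is at most $(1+\eta\beta_0)E\{g(A_2)\mid A_1=s\}$. With a common error, $A_1$ is at least as large under $a_1$ as under $a_0$. Therefore $B(\mathcal G_1)\le1+\delta$.

Suppose instead that $w$ is in the language. The model of Proposition 1 has risk ratio $R\ge2^{r-1}Z$, so $\eta R\ge\delta/(8\sigma)$. Extend it with binary variables as follows. Let $A_1=1$ surely if $A=1$, and with probability $1/\Lambda$ if $A=0$. Let $A_2=1$ surely if $A_1=0$, and with probability $1-\eta$ if $A_1=1$. Let $M=1-A_2$. The extended model is compatible and has risk ratio
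$$\frac{1-\eta+\eta R}{1-\eta/\Lambda+\eta R/\Lambda}\ge\frac{\eta R}{1+\eta R/\Lambda}\ge\Lambda-\frac{\Lambda^2}{\eta R}\ge\Lambda-\frac\delta2.$$
We call this model the witness.

*Reducing the bounds to $(1,2)$ and $(1/2,1)$.* We make three replacements, leaving the edge out of $A$ unchanged. Each preserves the signs of paths. In each case, integrating the new nodes out of a compatible model leaves a model compatible with the previous graph, so the sharp bound cannot increase. We verify this and show how to retain the witness.

*Step 1.* The edges into $A_2$ and the nodes $L$ have bounds of the form $(1-2^{-s},1)$, and their heads have no other parents. Replace each such edge $u\to v$ by a path of $s$ edges. Bound the first by $(1/2,1)$ and the others by $(1,2)$.

Any two conditional distributions of a node after $u$ on this path have survivor functions within a factor of 2 of each other. Denote their expectations by $E$ and $E'$. For bounded nondecreasing $f$, Lemma A1(i) gives $E'(f-\inf f)\ge E(f-\inf f)/2$, that is,
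$$E'(f)\ge\{E(f)+\inf f\}/2.\tag{A4}$$
Let $f_j$ be the probability that $v>t$, as a function of the node $j$ steps before $v$. It is nondecreasing for $j<s$ and nonincreasing for $j=s$. Induction from $j=0$ using (A4) gives $\inf f_j\ge(1-2^{-j})\sup f_j$. At $j=s$ this is the original edge bound.

In the witness, let the first node after $u$ equal 1 if $u=0$, and be a fair coin otherwise. Let each later node equal 1 if its parent equals 1, and be a fair coin otherwise. This is compatible and reproduces the distribution of $v$ given $u$.

*Step 2.* The edges into the nodes $Q$, $V_k$ and $Y$ have bounds of the form $(1,2^s)$. Replace each such edge $u\to v$ by $s$ paths $u\to u'\to v$, with bounds $(1,\infty)$ and $(1,2)$.

With the errors held fixed, increasing $u$ can only increase these $s$ intermediate nodes. It therefore multiplies the survivor function of $v$ by a factor in $[1,2^s]$. Averaging over the errors gives the original bound. In the witness, let each $u'$ be a copy of $u$, with the same reference values, and define $v$ by (A1) with its new parents. The distribution of the old nodes is unchanged.

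*Step 3.* It remains to treat the edges bounded by $(1,\infty)$ or $(0,1)$; let $\nu$ be their number. Their heads have only edges of these two kinds entering them. In the witness, each such head $v$ is a deterministic function $\phi_v$ of its parents, monotone in the directions given by the signs, and all ranges are $\{0,1\}$ or $\{0,1,2\}$.

Replace each such edge $u\to v$ by $2h$ paths $u\to u'\to v$. Bound $u\to u'$ by $(1,2)$ if the original edge is positive and by $(1/2,1)$ if it is negative. Bound $u'\to v$ by $(1,2)$. By Lemma A1(iii), integrating out the new nodes recovers the original sign, which is all that the original bound requires.

For the witness, divide the $2h$ new nodes of each edge into two groups of size $h$, labelled $i=0,1$. Say that group $i$ is *on* at $x$ if $x_u>i$ for a positive edge, or if $x_u\le i$ for a negative edge. Each new node equals 1 if its group is on, and is a fair coin otherwise.

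For a configuration $\xi$ of the new parents of $v$, let $\zeta(x',\xi)$ count its zeros in the groups that are on at $x'$. Put $S_v(t\mid\xi)=1$ for $t<0$, and
$$S_v(t\mid\xi)=\max_{x':\,\phi_v(x')>t}2^{-\zeta(x',\xi)}\qquad(t\ge0),$$
where an empty maximum is 0. This is a survivor function on the range of $v$. Changing one coordinate of $\xi$ from 0 to 1 multiplies it by a factor in $[1,2]$, so the model is compatible.

Let $x$ be the actual configuration of the old parents. Then $\zeta(x,\xi)=0$, so $v\ge\phi_v(x)$ almost surely. If $\phi_v(x')>\phi_v(x)$, monotonicity implies that some group is on at $x'$ and off at $x$. Hence $S_v\{\phi_v(x)\mid\xi\}$ is at most the sum of $2^{-j}$ over the groups that are off at $x$, where $j$ is the number of zeros in the group. Each term has expectation $(3/4)^h$.

A union bound over all groups shows that each probability $\mathrm{pr}(Y=1\mid A=a)$ changes by at most $\tau=2\nu(3/4)^h$. Before this step, $\mathrm{pr}(Y=1\mid A=0)\ge1/H$ by (A1). Choose the least $h\ge1$ for which $H\tau\le\delta/\{2(\Lambda+1)\}$. The final risk ratio is then at least
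$$\frac{\Lambda-\delta/2-H\tau}{1+H\tau}\ge\Lambda-\delta.$$

The numbers $\log\lambda$, $\log H$ and $\log(1/\eta)$ are polynomially bounded in $|w|$, and hence so are all the numbers $s$, $\nu$ and $h$. The final graph belongs to $\mathcal C_\Lambda$ and is constructed in polynomial time. □

### Proof of Corollary 1

We use the standard diagonal argument. Encode nondeterministic machines so that each has arbitrarily long codes. Let $\mathcal L$ consist of the strings $w$ that encode a machine accepting $w$ within $2^{|w|^2}$ steps. Then $\mathcal L$ is in NEXP. Theorem 1 maps $w$ to a graph $\mathcal G_w$ which, for some $c>0$ and all $|w|\ge2$, has at most $|w|^{1/c}$ nodes.

Suppose that, for some sound calculus, only finitely many graphs with $B(\mathcal G)\le1+\delta$ lack a derivation of the stated kind. Consider the machine that constructs $\mathcal G_w$ and accepts if it is one of these exceptions. Otherwise it guesses a derivation of length at most $2^{|w|}$, and accepts if the calculus outputs a number below $\Lambda-\delta$.

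For $|w|\ge2$, this machine accepts exactly when $w\notin\mathcal L$. It runs in time $2^{O(|w|)}$. It therefore accepts a sufficiently long code of itself if and only if it does not, a contradiction.

An algorithm returning valid bounds defines a sound calculus, which simulates it for as many steps as the derivation has symbols. This proves the last assertion. □

### Proof of Theorem 2

Choose a compatible model, values $a_1>a_0$ and a threshold $y$ for which the ratio exceeds $\beta$. The function $f(x)=S_Y(y\mid x)$ satisfies $0<\sup f\le H\inf f$, so $\beta<H$. Replace $Y$ by a binary variable with success probability $f(x)/\sup f\ge1/H$. Compatibility and the ratio are preserved.

Write the error of each node $v\ne A$ as $(i_v-\xi_v)/K_2$, where $i_v$ is uniform on $\{1,\ldots,K_2\}$, $\xi_v$ is uniform on $(0,1)$, and all are independent. By averaging, we can fix the vector $\xi$ so that two things hold. First, all the runs from $a_0$ or $a_1$, of which there are at most $2K_2^N$, stay within the ranges. Second, the resulting probabilities of $Y=1$ satisfy $P'_1>\beta P'_0$.

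Let $\mathcal X_v$ be the set of values taken by $v$ in these runs, except that $\mathcal X_Y=\{0,1\}$. Let $g_v(s)$ be the proportion of the $K_2$ possible errors of $v$ that are less than $s$. Then $g_v$ is nondecreasing and $|g_v(s)-s|\le1/K_2$ on $[0,1]$. For parent configurations $x$ in the new ranges, and every $t\in\mathcal X_v$ other than the largest, put
$$S^*_v(t\mid x)=\frac1{K_1}+\left(1-\frac1{K_1}\right)g_v\{S_v(t\mid x)\}.$$
This defines a distribution on $\mathcal X_v$ whose probabilities are multiples of $1/(K_1K_2)$. Give $A$ any nondegenerate distribution of the same form on $\{a_0,a_1\}$.

Every nonvacuous constraint in Definition 1 has the form $S_v(t\mid x)\le\kappa S_v(t\mid x')$ with $1\le\kappa<\infty$. If $\kappa=1$, it is preserved because $g_v$ is nondecreasing. If $\kappa>1$, then
$$S^*_v(t\mid x)-\kappa S^*_v(t\mid x')\le-\frac{\kappa-1}{K_1}+\frac{\kappa+1}{K_2}\le0.$$
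The new model is therefore compatible.

It can be generated as follows. With probability $1/K_1$, a node takes its largest value. Otherwise it takes the value $q_v\{x,(i_v-\xi_v)/K_2\}$, rounded up to $\mathcal X_v$ and capped at the largest value. If the first alternative occurs at no node, we recover one of the runs above. Hence the new outcome probabilities satisfy $|P^*_i-P'_i|\le N/K_1$. Also $P^*_0\ge1/H-1/K_2\ge1/(2H)$. It follows that
$$\frac{P^*_1}{P^*_0}>\beta-\frac{2H(1+\beta)N}{K_1}\ge\beta-\alpha.$$

For rational input, $\log K_2$ is polynomially bounded in the input length. After the levels are relabelled by consecutive integers, the conditional probability tables have at most $N(2K_2^N)^N$ entries. In exponential time, a nondeterministic machine can guess them, check compatibility, compute the risk ratio exactly, and accept if it exceeds $\beta-\alpha$. Some guess is accepted if $B(\mathcal G)>\beta$, and none is accepted if $B(\mathcal G)\le\beta-\alpha$. For the problem in Theorem 1, take $\beta=(\Lambda+1)/2$ and a fixed $\alpha\le\beta-1-\delta$. □

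### Proof of Corollary 2

Integrating (1) and Definition 2 over $y\ge0$ shows that $f(u)=E(Y\mid U=u)$ is nondecreasing and that $\sup f\le B(\mathcal G)\inf f$. Both $E(Y\mid A=1)$ and $E(Y_1)=E(Y)$ are averages of $f$. Hence $b\le B(\mathcal G)$.

Conversely, take any compatible model for $\mathcal G$, any $u_1>u_0$ and any $y$. Replace $Y$ by the indicator of $Y>y$, restrict $U$ to $\{u_0,u_1\}$, and let $A$ be the indicator of $U=u_1$. This model is compatible, and $E(Y\mid A=1)=f(u_1)$. As $\mathrm{pr}(U=u_1)$ tends to 0, $E(Y_1)$ tends to $f(u_0)$. Thus $f(u_1)\le bf(u_0)$, and so $b\ge B(\mathcal G)$. □
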